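# One-Pass Learning Past the Memory Limit: Sharp Trade-offs among Memory, Forgetting, and Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ORFit algorithm of Min, Cho, and Azizan computes the minimum-norm interpolator of an overparameterized linear model in one pass, provided that the number of datapoints does not exceed the number $m$ of stored basis vectors. We determine what can be guaranteed for longer streams. First, we keep exact interpolation and find the exact minimax growth of the expected squared norm for every budget of real registers. With $K$ datapoints, $p$ parameters, and $mp$ registers, this factor tends to $\max\{1,(K-1)/m\}$ as $p\to\infty$. Second, we keep the norm. We give a deterministic algorithm that carries as many vectors as ORFit, fits every new datapoint, and has total squared error at most $(K-1)/(4(m+1))$ on normalized data. The constant $1/4$ is optimal for deterministic learners with such a memory, whereas the error of ORFit can be $K-m-O(\sqrt K)$. Third, for arbitrary randomized learners with $S$ bits and squared norm at most $N$, we show that the minimax error on long streams has order $K/\min\{\sqrt S,SN/p\}$, with no logarithmic gap. Finally, we extend the deterministic guarantee to smooth nonlinear models.

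## 1 Introduction

A model trained on a stream must absorb each datapoint before discarding it, using a memory that does not grow with time. For an overparameterized linear model, the natural target is the interpolator closest to the initialization, which is the limit of multi-pass stochastic gradient descent. Min, Cho, and Azizan [1, Theorem 4.2] proved that Orthogonal Recursive Fitting (ORFit) attains this target in one pass at every iteration $i\le m$, where $m$ is its memory limit. In that range, however, the memory could hold the data itself. They left the amount of forgetting at later iterations as an open problem. We address the following more general question:

*Once the stream outgrows the memory, how much of the minimum-norm interpolator can one pass still deliver?*

Several works analyze compressed memories. For orthogonal gradient descent [2], the effect of compression has been studied for principal components [3] and for random sketches [4]. Heckel [5] studies regularization with sketched Jacobians. The closest deterministic result is due to Shi and Phillips [6], who use the Frequent Directions sketch [7, 8] to approximate ridge regression when the regularizer is large enough. Their estimator does not interpolate. Frequent Directions has also been used to track a protected subspace in continual learning [9]. These works do not identify the least forgetting that a given memory allows.

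On the side of lower bounds, Dagan, Kur, and Shamir [10] showed that solving $d$ consistent equations in $d$ unknowns to constant accuracy takes $\Omega(d^2)$ bits. Rescaled to $K$ datapoints and $S$ bits, this forces an error of order $K/\sqrt S$. That bound does not grow with the number of parameters. We show that, in highly overparameterized models, the main memory cost comes from keeping the norm small.

### 1.1 Contributions

The minimum-norm interpolator is characterized by two properties: it has zero error, and it has the least possible norm. We relax each in turn, and then both.

- **Zero error.** For every budget of real registers, we determine exactly the smallest expected squared norm with which one pass can interpolate all the data. This also gives the exact memory needed for the conclusion of [1, Theorem 4.2]. (§4.1)
- **No norm growth.** We give a deterministic algorithm that returns the same solution as ORFit in the range covered by [1] and has a guarantee at every later iteration. Its worst-case forgetting is optimal up to the factor $(m+2)/(m+1)$ among deterministic learners that carry $m+1$ vectors and fit the newest datapoint. ORFit itself can forget almost everything. (§4.2)
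- **The joint trade-off.** For unrestricted randomized learners, we determine the trade-off among bits, error, and norm up to universal constants. (§4.3)
- **Nonlinear models.** We bound the true residuals of a smooth model at every iteration. (§5)

The order $K/m$ alone can be obtained from known tools, such as subsampling or sketched ridge regression. To our knowledge, the exact law in §4.1, the algorithm and sharp constant in §4.2, and the norm-dependent law in §4.3 are new.

### 1.2 Connections to Related Notions

Without a stored basis, ORFit is the Kaczmarz method, whose forgetting was studied by Evron et al. [11]. Random orderings give fast rates for that method [12], while our streams have an arbitrary order. Chen, Papadimitriou, and Peng [13] prove memory bounds for continual PAC learning. Recent work counts the coordinates needed to represent a regression loss or to continue ridge regression exactly [14, 15]. Our learners may return any good interpolator, which can be much cheaper.

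## 2 Preliminaries

### 2.1 One-Pass Learning

Consider a model $f(x;w)=\Phi(x)^\top w\in\mathbb R^c$ with $w\in\mathbb R^p$, and a stream of $K$ datapoints with $2\le K\le p$. Write $\Phi_k\in\mathbb R^{p\times c}$ for the $k$-th feature matrix and $y_k$ for its label. Unless stated otherwise, $c=1$ and we write $x_k\in\mathbb R^p$ for the feature vector. Replacing $y_k$ by $y_k-\Phi_k^\top w_0$, we take the initialization to be $w_0=0$. Define
$$
L_i(w)=\sum_{k\le i}\|\Phi_k^\top w-y_k\|^2,\qquad H_i=\sum_{k\le i}\Phi_k\Phi_k^\top .
$$

A stream is *consistent* if $L_K$ has a zero. In that case $w_i^*$ denotes the minimum-norm zero of $L_i$, and $R_i=\|w_i^*\|$. A consistent stream is *normalized* if $\|x_k\|\le1$ for all $k$ and $R_K\le1$. For a learner that fits each datapoint on arrival, $L_i(w_i)$ is its total *forgetting*.

Eigenvalues $\lambda_l(\cdot)$ are listed in decreasing order, $P_V$ is the orthogonal projector onto $V$, and matrix norms are operator norms.

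### 2.2 Measures of Memory

At step $i$, a learner computes its output $w_i$ and its new state from its previous state and the $i$-th datapoint. It may know $i$ and $K$, and all its maps are measurable. As in [10], a randomized learner may read a data-independent random tape that is not charged to its memory.

One unrestricted real number can encode a whole stream, so the state must be restricted. We use four measures.

- **$B$ registers.** The state lies in the product of $\mathbb R^B$ and a finite set. For each tape, it is a semialgebraic function of the data seen so far. This allows any bounded number of arithmetic operations, comparisons, roots, and singular value decompositions.
- **$M$ vectors.** Let $X$ have the features seen so far as rows, and let $y$ hold their labels. The state is a function of $(TX,XX^\top,y)$, where $T$ has $M$ rows and depends only on $(XX^\top,y)$. Thus the learner holds $M$ linear combinations of the features, and labels and inner products are free.
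- **$B$ continuous coordinates.** The state lies in $\mathbb R^B$ and is a continuous function of the data seen so far.
- **$S$ bits.** The state takes at most $2^S$ values, with no other restriction.

### 2.3 Orthogonal Recursive Fitting

ORFit [1] keeps $w$, a matrix $U$ with at most $m$ orthonormal columns, and singular values $\Sigma$. Given $(x,y)$, it computes
$$
\tilde g=(I-UU^\top)x,\qquad w\leftarrow w-\frac{x^\top w-y}{x^\top\tilde g}\,\tilde g .
$$
It then replaces $(U,\Sigma)$ by the top $m$ left singular vectors and values of $[\,U\Sigma\;\;x\,]$. It therefore carries $m+1$ vectors. Its main guarantee is that $w_i=w_i^*$ for $i\le m$.

## 3 Recursive Fitting with a Fixed Memory

We describe two algorithms. The first keeps every equation but uses fewer unknowns. The second keeps every unknown but summarizes the equations.

### 3.1 Exact Fitting in a Random Subspace

Let $\Theta\in\mathbb R^{p\times s}$ be a uniformly random matrix with orthonormal columns, read from the tape. We restrict the parameter to its range.

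**Algorithm 1.** Subspace Recursive Fitting (SRFit) with dimension $s$

1. Start with an empty linear system in an unknown $v\in\mathbb R^s$.
2. For $i=1,\dots,K$:
   - Append the equation $(\Theta^\top x_i)^\top v=y_i$.
   - Output $w_i=\Theta v_i$, where $v_i$ is the minimum-norm solution. Output $0$ if there is no solution.
   - If $i<K$, store the reduced row echelon form of the augmented system.

An echelon form with $n$ nonzero rows and $s+1$ columns is specified by its pivot positions and $n(s+1-n)$ numbers. Hence the largest dimension that this count allows with $B$ registers is
$$
s(B)=\min\Big\{p,\ \min_{1\le n<K}\big(\lfloor B/n\rfloor+n-1\big)\Big\}. \tag{1}
$$

**Remark 3.1.** Sketching the unknowns is a known technique. Bartan and Pilanci [16, Lemma 7] compute its exact error for Gaussian sketches. Our contribution is that the orthonormal version with dimension (1) cannot be beaten by any interpolating learner with $B$ registers.

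### 3.2 Summarizing Only Homogeneous Equations

Rotating a pair of equations does not change the sum of their squared residuals. We use this fact, familiar from QR-based recursive least squares, to collect all the labels in a single equation $a^\top w=b$. See Appendix A for a proof.

**Lemma 3.1.** *Let $a,x\in\mathbb R^p$, $b,y\in\mathbb R$, and $b'=\sqrt{b^2+y^2}$. If $b'>0$, set*
$$
a'=\frac{ba+yx}{b'},\qquad h=\frac{bx-ya}{b'}. \tag{2}
$$
*Otherwise set $a'=a$ and $h=x$. Then, for all $w$,*
$$
(a^\top w-b)^2+(x^\top w-y)^2=(a'^\top w-b')^2+(h^\top w)^2 .
$$

We store the labeled equation exactly. The shrinking step of Frequent Directions [7, 8] is applied only to the homogeneous equations $h^\top w=0$.

**Algorithm 2.** Homogeneous Recursive Fitting (HRFit) for a vector-output model with memory limit $m<p$

1. Initialize $a=0\in\mathbb R^p$, $b=0$, and $A=0\in\mathbb R^{m\times p}$.
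2. For $i=1,\dots,K$:
   - *Fit.* Output $w_i=\arg\min\{\|w\|:\ a^\top w=b,\ Aw=0,\ \Phi_i^\top w=y_i\}$.
   - *Rotate.* Apply Lemma 3.1 to the $c$ new scalar equations in turn, updating $(a,b)$ and obtaining $h_1,\dots,h_c$.
   - *Shrink.* Let $(\mu_l,u_l)$ be the orthonormal eigenpairs of $A^\top A+\sum_jh_jh_j^\top$, in decreasing order. Replace the rows of $A$ by $\sqrt{\mu_l-\mu_{m+1}}\,u_l^\top$ for $l\le m$.

**Remark 3.2 (Cost).** The eigenpairs can be computed from the Gram matrix of the $m+c$ rows involved, so a step takes $O((m+c)^2p)$ time, as in ORFit. HRFit carries $m+1$ vectors in the sense of §2.2. Later steps do not use $w_i$; retaining it for prediction takes one more vector. A batch can be treated as one datapoint with a larger $c$.

## 4 Theoretical Results

### 4.1 Optimal Norm without Forgetting

Call a learner *exact* if $L_K(w_K)=0$ almost surely on every consistent stream. Define
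$$
N^*(B)=\inf\ \sup\ \frac{\mathbb E\|w_K\|^2}{R_K^2},
$$
where the infimum is over exact randomized learners with $B$ registers and the supremum is over consistent streams with $R_K>0$. The next theorem evaluates this quantity for every budget. See Appendix B for a proof.

**Theorem 4.1.** *Let $p\ge K+2$, and let $s=s(B)$ be given by (1). Then*
$$
N^*(B)=\begin{cases}\dfrac{p-K-1}{s-K-1}, & s\ge K+2,\\[2mm] \infty, & s\le K+1.\end{cases}
$$
*In the first case SRFit attains the infimum. At every iteration $i$, it almost surely fits all the data seen so far. With $r=\operatorname{rank}H_i$, it satisfies, for every fixed $x\in\mathbb R^p$,*
$$
\mathbb E\|w_i\|^2=\frac{p-r-1}{s-r-1}R_i^2,\qquad 
\mathbb E\big(x^\top w_i-x^\top w_i^*\big)^2\le\frac{\|x\|^2R_i^2}{s-r-1}. \tag{3}
$$

Substituting into (1) gives three consequences.

- For $p\ge2K$, returning $w_K^*$ itself takes exactly $(K-1)(p-K+2)$ registers.
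- For $K\ge4$, interpolation with a finite worst-case ratio takes exactly $\lfloor(K+3)^2/4\rfloor$ registers, whatever the value of $p$.
- For $K\ge5$ and $B\ge(K-1)^2$,
$$
N^*(B)=\max\Big\{1,\ \frac{p-K-1}{\lfloor B/(K-1)\rfloor-3}\Big\}.
$$

For example, take $p=10^7$ and the space of ten parameter vectors. SRFit then interpolates $1001$ datapoints with a root-mean-square norm below $10R_K$. At any fixed unit test input, its prediction differs from that of $w_K^*$ by less than $R_K/300$ in root mean square.

### 4.2 Optimal Forgetting without Norm Growth

We first answer, in the worst case, the question of how much ORFit forgets. See Appendix C for a proof.

**Proposition 4.2.** *For every memory limit $m$, there is a normalized stream on which ORFit has $L_K(w_K)\ge K-m-5\sqrt K$.*

The constant output $w=0$ has error at most $K$ on normalized streams. A useful guarantee for long streams therefore needs a different algorithm, and HRFit provides one. See Appendix D for a proof.

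**Theorem 4.3.** *Consider a consistent stream with any output dimension $c$. At every iteration $i$, the output of HRFit is well defined, fits the $i$-th datapoint, and satisfies*
$$
\|w_i\|^2+\|w_i-w_i^*\|^2=R_i^2, \tag{4}
$$
$$
L_i(w_i)\le\frac{R_i^2}{4}\ \min_{0\le j\le m}\ \frac{\sum_{l>j}\lambda_l(H_{i-1})}{m+1-j}. \tag{5}
$$
*In particular, $w_i=w_i^*$ whenever $\operatorname{rank}H_{i-1}\le m$.*

For scalar outputs, the last statement gives the conclusion of [1, Theorem 4.2] for all $i\le m+1$. At later iterations, (5) adapts to the spectrum of the features. On normalized streams, taking $j=0$ gives
$$
L_K(w_K)\le\frac{K-1}{4(m+1)}.
$$

The factor $1/4$ arises because everything that HRFit discards is orthogonal to $w_i^*$. It cannot be improved, even by outputs of unbounded norm. See Appendix E for a proof.

**Theorem 4.4.** *Let $1\le n<K$. Consider a deterministic learner with fewer than $n$ vectors, or with fewer than $n(p-n)$ continuous coordinates.*

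1. *If it always fits the newest datapoint, then $L_K(w_K)\ge\dfrac{K-1}{4n}$ on some normalized stream.*
2. *In any case, for each integer $1\le\ell\le K-n$, some normalized stream has*
$$
L_K(w_K)\ge\frac14\Big(\frac n{K-\ell}+\frac1\ell\Big)^{-1}.
$$

*For a deterministic learner with fewer than $n(p-n)$ bits, both bounds hold with an additional factor $1/16$.*

Take $n=m+2$, and in the second bound take $\ell=\lceil K/\sqrt n\,\rceil$. Together with Theorem 4.3, this gives the following.

**Corollary 4.5.** *Let $K\ge2m+4$, and consider deterministic learners with $m+1$ vectors on normalized streams. Among those that fit the newest datapoint, the minimax value of $L_K(w_K)$ lies in*
$$
\Big[\frac{K-1}{4(m+2)},\ \frac{K-1}{4(m+1)}\Big].
$$
*Without that requirement, it equals $\big(1+O(m^{-1/2})\big)K/(4m)$ as $m\to\infty$, uniformly in $K$ and $p$.*

### 4.3 The Joint Trade-off in Bits

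We now remove all structural assumptions on the learner. For $N\ge1$, define
$$
F^*(S,N)=\inf\ \sup\ \mathbb E\,L_K(w_K).
$$
The infimum is over randomized learners with $S$ bits whose output always satisfies $\|w_K\|^2\le N$. The supremum is over normalized streams. See Appendix F for a proof of the following result.

**Theorem 4.6.** *There is a universal constant $\kappa>0$ with the following property. Let $\nu=\min\{\sqrt S,\ SN/p\}$. If $1\le\nu\le\kappa K$, then*
$$
\frac{\kappa K}{\nu}\ \le\ F^*(S,N)\ \le\ \frac{450K}{\nu}.
$$

Thus, in this range and while $N\le p/\sqrt S$,
$$
\text{bits}\ \times\ \text{squared norm}\ \times\ \text{error}\ \asymp\ Kp .
$$
For $N=1$ and $S=mp$, the lower bound has order $K/m$, compared with the order $K/\sqrt{mp}$ that follows from [10].

Randomization is necessary for exchanging norm for memory. For $S\ge p$ and $S/p$ at most a small constant times $K$, Theorem 4.4 shows that deterministic learners have error $\Omega(Kp/S)$ whatever their norm.

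## 5 Extension to Deep Learning

Let $f_k(w)=f(x_k;w)\in\mathbb R$ be differentiable. Following [1, Section 6], at step $k$ we give HRFit the linear equation
$$
f_k(w_{k-1})+\nabla f_k(w_{k-1})^\top(w-w_{k-1})=y_k. \tag{6}
$$
Theorem 4.3 is deterministic, so it applies even though these equations depend on earlier outputs. See Appendix G for a proof of the following consequence.

**Corollary 5.1.** *Suppose that each $\nabla f_k$ is $\beta$-Lipschitz and that $\|\nabla f_k(w_{k-1})\|\le\gamma$. Suppose that the first $i$ equations (6) have a common solution of norm at most $R$. Then*
$$
\Big(\frac1i\sum_{k\le i}\big(f_k(w_i)-y_k\big)^2\Big)^{1/2}\le\frac{\gamma R}{2\sqrt{m+1}}+\frac{\beta R^2}{2}.
$$

Unlike [1, Theorem 6.1], this bounds the residuals of the model itself and does not require $i\le m$. Its hypothesis on $R$ concerns the linearizations along the actual trajectory.

## 6 Conclusion

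Past the memory limit, a one-pass learner must give up either exact interpolation or minimal norm. We determined the exact cost of keeping the first property and the asymptotically exact deterministic cost of keeping the second. We also determined the joint trade-off in bits up to constants.

Some questions remain. The exact constants are specific to the stated measures of memory, and the sharp constant in bits is open. The randomized algorithms read a dense random matrix from a free tape, and we have not analyzed structured or pseudorandom replacements. Finally, the results are theoretical, and the algorithms have not been evaluated on deep networks.

## References

[1] Y. Min, N. Cho, and N. Azizan. ORFit: One-pass learning via bridging orthogonal gradient descent and recursive least squares. arXiv:2207.13853.

[2] M. Farajtabar, N. Azizan, A. Mott, and A. Li. Orthogonal gradient descent for continual learning. *AISTATS*, 2020.

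[3] T. Doan, M. A. Bennani, B. Mazoure, G. Rabusseau, and P. Alquier. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. *AISTATS*, 2021.

[4] Y. Min, B. Wright, J. Bernstein, and N. Azizan. SketchOGD: Memory-efficient continual learning. arXiv:2305.16424.

[5] R. Heckel. Provable continual learning via sketched Jacobian approximations. arXiv:2112.05095.

[6] B. Shi and J. M. Phillips. A deterministic streaming sketch for ridge regression. *AISTATS*, 2021.

[7] E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.

[8] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016.

[9] J. Störk. Interference and retention in continual learning. arXiv:2607.09202.

[10] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019. arXiv:1902.03498.

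[11] I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

[12] M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.

[13] X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.

[14] S. Nair, A. Eryilmaz, and J. Liu. PMF-CL: Pareto-minimal-forgetting continual learner for conflicting tasks. arXiv:2605.19145.

[15] R. Jenkinson Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881.

[16] B. Bartan and M. Pilanci. Distributed sketching methods for privacy preserving regression. arXiv:2002.06538.

[17] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.

[18] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

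[19] M. Ghashami, A. Desai, and J. M. Phillips. Improved practical matrix sketching with guarantees. *ESA*, 2014.

[20] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.

[21] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

[22] N. Cesa-Bianchi, P. Long, and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.

## A Proof of Lemma 3.1

If $b'=0$, then $b=y=0$ and the claim is immediate. Otherwise,
$$
\begin{bmatrix}a'^\top w-b'\\ h^\top w\end{bmatrix}
=\frac1{b'}\begin{bmatrix}b&y\\-y&b\end{bmatrix}
\begin{bmatrix}a^\top w-b\\ x^\top w-y\end{bmatrix},
$$
and the matrix on the right, including the factor $1/b'$, is orthogonal. ∎

## B Proof of Theorem 4.1

Both bounds use the following identity. Let $W\subset J$ be subspaces of dimensions $1\le d_1<d_2$, and let $z$ be a standard Gaussian vector. Splitting $\|P_Jz\|^2$ into two independent chi-squared variables gives
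$$
\mathbb E\,\frac{\|P_Jz\|^2}{\|P_Wz\|^2}=
\begin{cases}\dfrac{d_2-2}{d_1-2},& d_1\ge3,\\[1mm] \infty,& d_1\le2.\end{cases} \tag{7}
$$
By rotational invariance, (7) also holds when $z\in J\setminus\{0\}$ is fixed and $W$ is a uniformly random subspace of $J$.

### B.1 Upper bound

Let $s\ge K+2$. The echelon form is a semialgebraic function of the data, and by (1) it fits in $B$ registers. The claims are immediate if $R_i=0$ or $s=p$, so assume otherwise.

Let $V$ be the span of the first $i$ features, and set $e=w_i^*/R_i\in V$ and $J=V^\perp\oplus\operatorname{span}\{e\}$. The interpolators are exactly the vectors $w\in J$ with $e^\top w=R_i$.

The space $J$ has dimension $p-r+1$. Almost surely, $W=J\cap\operatorname{range}\Theta$ has dimension $s-r+1\ge3$. Its law is invariant under orthogonal maps of $J$, so it is uniform. Hence $P_We\ne0$ almost surely, and
$$
w_i=\frac{R_iP_We}{\|P_We\|^2}.
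$$
Now (7) gives the first identity in (3). The ratio there increases with $r$, and $r\le K$.

The vector $w_i-w_i^*$ lies in $V^\perp$, and its law is invariant under orthogonal maps of $V^\perp$. Its expected squared norm is $R_i^2(p-s)/(s-r-1)$. Dividing by $\dim V^\perp=p-r\ge p-s$ gives the second statement in (3).

### B.2 Lower bound

We count dimensions in the fibers of the state map, in the spirit of Abelson [17]. If $s=p$ there is nothing to prove, since every interpolator has norm at least $R_K$. Otherwise choose $1\le n<K$ with $\lfloor B/n\rfloor-1=s-n$, and fix an exact learner.

*The streams.* The first $n$ datapoints are the rows of a standard Gaussian matrix $D=[X\ \ y]\in\mathbb R^{n\times(p+1)}$. The next $K-n-1$ features are the rows of a standard Gaussian matrix $Z$, with labels $0$. The last feature is a standard Gaussian vector $z$, with label $t\in\{1,2,\dots\}$. We take $D$, $Z$, and $z$ independent. These streams are almost surely consistent with $R_K>0$.

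*The space of possible outputs.* Fix the tape. For a state $\sigma$ reached after $n$ steps, let $w(\sigma,Z,z,t)$ be the final output. Consider the subspaces of $\mathbb R^{p+1}$ that contain $(w(\sigma,Z,z,t),-1)$ for all $t$ and almost all $(Z,z)$. This family is closed under finite intersections, so it has a smallest member $E(\sigma)$.

By exactness and Fubini's theorem, for almost every tape,
$$
E(\sigma(D))\subseteq\ker D\quad\text{for almost every }D. \tag{8}
$$
For such a tape, we claim that
$$
\dim E(\sigma(D))\le B/n\quad\text{for almost every }D. \tag{9}
$$

A semialgebraic map is smooth and of locally constant rank outside a closed null set [18]. By the rank theorem, almost all of $\mathbb R^{n\times(p+1)}$ is therefore covered by countably many coordinate boxes of the following kind. In each box, $\sigma$ is constant along parallel slices of some codimension $q\le B$.

By Fubini's theorem, for almost every slice, (8) holds at almost every point of the slice. The subspace $E$ is the same throughout such a slice. Hence the linear space $\{D':E\subseteq\ker D'\}$, which has codimension $n\dim E$, contains almost all of a submanifold of codimension $q$. It follows that $n\dim E\le q\le B$. This proves (9).

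*The norm.* Fix $D$ of full feature rank satisfying (8) and (9), and let
$$
W_0=\{w:(w,0)\in E(\sigma(D))\}.
$$
Then $W_0\subseteq\ker X$. Since $E(\sigma(D))$ contains a vector with last coordinate $-1$, we have $\dim W_0\le\lfloor B/n\rfloor-1=s-n$.

Put $s'=\max\{s,K+1\}<p$. Enlarge $W_0$ inside $\ker X$ to dimension $s'-n$, independently of $(Z,z)$. Almost surely, the nested spaces
$$
W=W_0\cap\ker Z\ \subset\ J=\ker X\cap\ker Z
$$
have dimensions $s'-K+1$ and $p-K+1$.

Write $w(t)$ for the output and $w^*(t)$ for the minimum-norm interpolator. Almost surely, for all $t$, we have $w(t)-w(1)\in W$ and $z^\top(w(t)-w(1))=t-1$. Also, $w^*(t)$ is linear in the labels. Therefore
$$
\|w(t)-w(1)\|\ge\frac{t-1}{\|P_Wz\|},\qquad 
\|w^*(t)-w^*(1)\|=\frac{t-1}{\|P_Jz\|},
$$
and so
$$
\liminf_{t\to\infty}\frac{\|w(t)\|^2}{\|w^*(t)\|^2}\ge\frac{\|P_Jz\|^2}{\|P_Wz\|^2}.
$$

By (7), the right side has mean $(p-K-1)/(s-K-1)$ over $z$ if $s\ge K+2$, and infinite mean otherwise. For each $t$, the learner's worst-case ratio is at least its average over $(D,Z,z)$. Fatou's lemma, applied jointly over the tape and the data, completes the proof. ∎

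## C Proof of Proposition 4.2

We combine two known effects. Truncated incremental PCA can ignore later directions [19], and slowly rotating constraints defeat successive projections [11].

Assume $K>m+5\sqrt K$, since otherwise the claim is trivial. Let $T=\lceil\sqrt K\rceil$, let $0<\rho<1$, and set
$$
g_t=\cos\frac{t\pi}{2T}\,e_{m+1}+\sin\frac{t\pi}{2T}\,e_{m+2}.
$$
Present $e_1,\dots,e_m$, then $K-m-T$ copies of $\rho g_0$, and then $\rho g_1,\dots,\rho g_T$. Let all labels be generated by $w^*=e_{m+2}$.

After $m$ steps, $U$ spans $e_1,\dots,e_m$ with all singular values equal to $1$. Each later feature is orthogonal to $U$ and has norm $\rho<1$, so it is dropped from the basis at once. Each later update therefore projects the error $w-w^*$ orthogonally to the current feature.

Before the last $T$ steps, the error is $-e_{m+2}$. Each of those steps turns it by $\pi/(2T)$ and multiplies its length by $\cos(\pi/(2T))$. It ends parallel to $g_0$, so
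$$
\rho^{-2}L_K(w_K)\ge(K-m-T)\cos^{2T}\frac{\pi}{2T}\ge K-m-T-\frac{\pi^2K}{4T}\ge K-m-4.5\sqrt K .
$$
Taking $\rho$ close to $1$ proves the claim. ∎

## D Proof of Theorem 4.3

Consider the state $(a,b,A)$ after $i-1$ steps. Let $G$ be the sum of $hh^\top$ over all vectors $h$ produced so far. By Lemma 3.1,
$$
L_{i-1}(w)=(a^\top w-b)^2+w^\top Gw. \tag{10}
$$
Comparing quadratic parts gives $G\preceq H_{i-1}$.

*The discarded part.* This step follows the analysis of Frequent Directions [8]. One shrinking step removes a matrix with eigenvalues $\min\{\mu_l,\mu_{m+1}\}$. Let $\delta$ be the sum of the values $\mu_{m+1}$ over the first $i-1$ steps, and let $\Delta=G-A^\top A$. Summing over the steps gives
$$
0\preceq\Delta\preceq\delta I,\qquad \operatorname{tr}\Delta\ge(m+1)\delta,\qquad \Delta\preceq G\preceq H_{i-1}.
$$
Evaluate the trace in an eigenbasis of $H_{i-1}$. Bound the first $j$ diagonal entries by $\delta$ and the others by the corresponding eigenvalues. This yields
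$$
(m+1-j)\,\delta\le\sum_{l>j}\lambda_l(H_{i-1})\qquad(0\le j\le m). \tag{11}
$$

*The output.* Since $L_{i-1}(w_i^*)=0$, identity (10) gives $a^\top w_i^*=b$ and $Gw_i^*=0$. Both $A^\top A$ and $\Delta$ are positive semidefinite and their sum is $G$. Hence
$$
Aw_i^*=0,\qquad\Delta w_i^*=0 .
$$
Thus $w_i^*$ is feasible in the fitting step. It follows that $w_i$ is the orthogonal projection of $w_i^*$ onto the span of $a$, the rows of $A$, and the columns of $\Phi_i$. This proves (4) and shows that $w_i^\top w_i^*=\|w_i\|^2$.

*The error.* If $R_i=0$, then $w_i=w_i^*=0$. Otherwise let $\alpha=\|w_i\|^2/R_i^2\in[0,1]$. Using (10), the constraints of the fitting step, and $\Delta w_i^*=0$, we obtain
$$
\begin{aligned}
L_i(w_i)=w_i^\top\Delta w_i&=(w_i-\alpha w_i^*)^\top\Delta\,(w_i-\alpha w_i^*)\\
&\le\delta\,\|w_i-\alpha w_i^*\|^2=\delta\,\alpha(1-\alpha)R_i^2\le\frac{\delta R_i^2}{4}.
\end{aligned}
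$$
Together with (11), this proves (5).

If $\operatorname{rank}H_{i-1}\le m$, then (5) with $j=m$ shows that $w_i$ interpolates. Since $\|w_i\|\le R_i$, it equals $w_i^*$. ∎

## E Proof of Theorem 4.4

Take $\ell=1$ for the first statement. Put $\lambda=(K-\ell)/n$. Choose $\Xi\in\mathbb R^{(K-\ell)\times n}$ with unit rows and $\Xi^\top\Xi=\lambda I$. Such a unit-norm tight frame exists because $K-\ell\ge n$.

For $Q\in\mathbb R^{n\times p}$ with orthonormal rows spanning $V$, consider the prefix with feature matrix $\Xi Q$ and zero labels. Its loss is $\lambda\|P_Vw\|^2$. We first find two such prefixes that give the same state and whose spaces $V,V'$ have a large maximal principal angle $\theta$.

*Vectors.* Take any $Q$. The learner holds fewer than $n$ vectors, so some unit vector $v\in V$ is orthogonal to all of them. Choose a unit vector $v'\perp V$. The reflection $O=I-(v-v')(v-v')^\top$ exchanges $v$ and $v'$, fixes the stored vectors, and preserves inner products. Hence $Q$ and $QO$ give the same state, and $\sin\theta=1$.

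*Continuous coordinates.* For $Z\in\mathbb R^{n\times(p-n)}$ with $\|Z\|\le1$, let $Q(Z)=(I+ZZ^\top)^{-1/2}[\,I\ \ Z\,]$. The columns of
$$
\begin{bmatrix}-Z\\ I\end{bmatrix}(I+Z^\top Z)^{-1/2}
$$
form an orthonormal basis of $\ker Q(Z)$. So the row spaces of $Q(Z)$ and $Q(Z')$ satisfy
$$
\sin\theta=\big\|(I+ZZ^\top)^{-1/2}(Z-Z')(I+Z'^\top Z')^{-1/2}\big\|\ge\tfrac12\|Z-Z'\|. \tag{12}
$$
As in the theory of nonlinear widths [20], we use the Borsuk–Ulam theorem: a continuous map from the unit sphere of a $d$-dimensional normed space to $\mathbb R^B$, with $B<d$, identifies two antipodal points. It gives $Z$ with $\|Z\|=1$ such that $Q(Z)$ and $Q(-Z)$ lead to the same state. By (12), $\sin\theta=1$.

*Bits.* By comparing volumes, the ball $\|Z\|\le1$ contains at least $2^{n(p-n)}$ points at pairwise distance at least $1/2$. Two of them lead to the same state. By (12), $\sin\theta\ge1/4$.

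*The common suffix.* In each case, choose unit principal vectors $v\in V$ and $v'\in V'$, so that $P_Vv'=v\cos\theta$ and $P_{V'}v=v'\cos\theta$. Append to both prefixes $\ell$ copies of the datapoint
$$
x=\frac{v+v'}{2\cos(\theta/2)},\qquad y=\sin(\theta/2).
$$
Here $\|x\|=1$. The first stream is interpolated by the unit vector $(v'-v\cos\theta)/\sin\theta$, and the second by $(v-v'\cos\theta)/\sin\theta$. Both streams are therefore normalized.

The learner returns the same $w$ on both. Let $\tau=w^\top(v+v')$. Since $(w^\top v)^2+(w^\top v')^2\ge\tau^2/2$, the average of the two losses is at least
$$
\frac{\lambda\tau^2}{4}+\frac{\ell(\tau-\sin\theta)^2}{4\cos^2(\theta/2)}
\ \ge\ \frac{\sin^2\theta}{4}\Big(\frac1\lambda+\frac1\ell\Big)^{-1}.
$$
If $w$ fits the last datapoint, then $\tau=\sin\theta$ and the average is at least $\lambda\sin^2\theta/4$. Substituting the bounds on $\sin\theta$ proves all the claims. ∎

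## F Proof of Theorem 4.6

### F.1 Upper bound

We combine subsampling with random projection, as is done for classification in [10]. Randomized rounding, as in [21], keeps the number of bits per coordinate constant.

If $\nu<12$, output $0$, which has error at most $K\le12K/\nu$. Otherwise set
$$
s=\lceil S/\nu\rceil=\big\lceil\max\{\sqrt S,\ p/N\}\big\rceil,\qquad T=\lfloor S/(6s)\rfloor .
$$
Then $s\ge\nu$ and $T\ge\lfloor\nu/12\rfloor\ge\nu/24$. Also $s\le p$, because $\sqrt S>p$ would imply $\nu>p\ge K$.

*The learner.* Read from the tape a matrix $\Theta$ as in §3.1 and independent uniform indices $k_1,\dots,k_T\in\{1,\dots,K\}$. Put $z_k=\sqrt{p/s}\,\Theta^\top x_k$. Let $(\bar z_k,\bar y_k)=(z_k,y_k)$ if $\|z_k\|\le2$, and $(0,0)$ otherwise.

When datapoint $k_t$ arrives, store in slot $t$ an unbiased rounding $(\tilde z_t,\tilde y_t)$ of $(\bar z_{k_t},\bar y_{k_t})$. Each feature coordinate is rounded to an adjacent point of $s^{-1/2}\mathbb Z$. The label is rounded to an adjacent point of a uniform grid of $2^s$ points from $-1$ to $1$. All roundings are independent.

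We have $\|\tilde z_t\|\le3$, so $\sqrt s\,\tilde z_t$ is an integer vector with $\ell_1$ norm at most $3s$. There are at most $2^s\binom{4s}{s}\le2^{5s}$ such vectors. A slot thus takes $6s$ bits, and all the slots take at most $S$ bits.

At the end, let $\Pi$ be the projection onto the unit ball, set $v_1=0$, and compute
$$
r_t=\tilde z_t^\top v_t-\tilde y_t,\qquad v_{t+1}=\Pi\big(v_t-r_t\tilde z_t/9\big).
$$
Output $w_K=\sqrt{p/s}\,\Theta\bar v$, where $\bar v=\frac1T\sum_{t\le T}v_t$. Then $\|w_K\|^2\le p/s\le N$.

*A comparator.* For a unit vector $e$, the variable $\zeta=\|\Theta^\top e\|^2$ has the beta distribution with parameters $s/2$ and $(p-s)/2$ (it equals $1$ if $s=p$). So $p\zeta/s$ has mean $1$ and variance at most $2/s$.

Write $w_K^*=R_Ke$ with $\|e\|=1$, and put $u=R_K\Theta^\top e/\sqrt\zeta$. Then $\|u\|\le1$ and
$$
\Theta u=R_K\big(\sqrt\zeta\,e+\sqrt{1-\zeta}\,\xi\big),
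$$
where $\xi$ is uniform on the unit sphere of $e^\perp$ and independent of $\zeta$. Since $(\sqrt a-1)^2\le(a-1)^2$ for $a\ge0$,
$$
\mathbb E(z_k^\top u-y_k)^2\le\frac2s(x_k^\top e)^2+\frac{p-s}{s(p-1)}\|P_{e^\perp}x_k\|^2\le\frac2s .
$$
Let $\epsilon_t=\tilde z_t^\top u-\tilde y_t$. Adding the rounding variances gives $\mathbb E\epsilon_t^2\le2/s+1/(4s)+1/s\le4/s$.

*The error.* The standard potential argument [22], with $\|\tilde z_t\|^2\le9$, gives
$$
\|v_{t+1}-u\|^2-\|v_t-u\|^2\le-\frac{2r_t(r_t-\epsilon_t)}9+\frac{r_t^2}9\le-\frac{r_t^2-4\epsilon_t^2}{18}.
$$
Hence $\frac1T\sum_t\mathbb Er_t^2\le18/T+16/s$.

Given $\Theta$, the vector $v_t$ is independent of $k_t$ and of the rounding in slot $t$. Applying Jensen's inequality to the rounding and then to the average yields
$$
\frac1K\sum_k\mathbb E(\bar z_k^\top\bar v-\bar y_k)^2\le\frac{18}T+\frac{16}s .
$$
If $\|z_k\|>2$, then
$$
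(z_k^\top\bar v-y_k)^2\le(\|z_k\|+1)^2\le(\|z_k\|^2-\|x_k\|^2)^2,
$$
and the last expression has mean at most $2/s$. Altogether,
$$
\frac{\mathbb EL_K(w_K)}K\le\frac{18}T+\frac{18}s\le\frac{450}\nu .
$$

### F.2 Lower bound when $\nu=SN/p$

Let $n=\lceil250\nu\rceil$. For small enough $\kappa$, we have $n\le K/40\le p/40$. Put $\ell=\lfloor K/(n+1)\rfloor\ge K/(4n)$.

Draw $v_1,\dots,v_n,z$ uniformly from $\{\pm p^{-1/2}\}^p$ and $j$ uniformly from $\{1,\dots,n\}$, all independently. The stream starts with $\ell$ copies of each $(v_k,0)$, padded with zero datapoints to length $K-\ell$. It ends with $\ell$ copies of $(x,1/4)$, where $x=(v_j+z)/2$.

Let $V=\operatorname{span}\{v_1,\dots,v_n\}$. If $\|P_Vz\|^2\le3/4$, then $P_{V^\perp}z/(2\|P_{V^\perp}z\|^2)$ is an interpolator of norm at most $1$. Since $\mathbb E\|P_Vz\|^2\le n/p$, the stream is normalized with probability at least $29/30$.

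We claim that $\Pr\big(L_K(w_K)\le\ell/256\big)\le0.9$. Suppose not, and fix a tape for which this probability exceeds $0.9$. On this event, $|w_K^\top v_j|\le1/16$ and $w_K^\top x\ge3/16$. Hence $w_K^\top g\ge1/8$, where $g=x-v_j$.

Let $\sigma$ be the state before the final block. Given $j$, the variables $\sigma$ and $x$ are conditionally independent given $v_j$. Since the $v_k$ are independent, mutual information in nats satisfies
$$
I(g;\sigma\mid x,j)\le I(v_j;\sigma\mid j)=\frac1n\sum_kI(v_k;\sigma)\le\frac{S\ln2}{n}. \tag{13}
$$

The left side of (13) is the relative entropy between the true law and the law in which $g$ is redrawn given $(x,j)$, independently of $\sigma$. Given $(x,j)$, the vector $g$ has independent uniform entries $\pm p^{-1/2}$ where $x$ vanishes, and is zero elsewhere. The output $w_K$ is a function of $(\sigma,x)$ with $\|w_K\|^2\le N$. By symmetry and Hoeffding's inequality, the event $w_K^\top g\ge1/8$ has probability at most
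$$
q=\min\{1/2,\ e^{-p/(128N)}\}
$$
under the second law.

The binary entropy of a probability above $0.9$ is less than $\frac12\ln2$. The data processing inequality therefore gives
$$
I(g;\sigma\mid x,j)\ge0.9\ln\frac1q-\frac12\ln2\ge0.4\ln\frac1q\ge\frac p{320N}.
$$
With (13), this yields $n\le(320\ln2)\,\nu<250\nu$, a contradiction. The claim follows.

Thus, with probability at least $1/10-1/30=1/15$, the stream is normalized and its error exceeds $\ell/256$. Some normalized stream therefore has expected error at least $\ell/3840$, which is a universal constant times $K/\nu$ or more.

### F.3 Lower bound when $\nu=\sqrt S$

This case is a rescaling of the linear regression theorem in [10, Section 3.3], which we use in the following form. There are universal constants $\kappa_1,\kappa_2>0$ such that, for every large enough even $d$, the following holds. There is a distribution over systems of $d$ equations in $\mathbb R^d$, with rows of norm at most $1$ and a solution of norm at most $1$. On this distribution, every randomized one-pass algorithm that attains total squared residual at most $\kappa_1$ with probability at least $1/2$ uses at least $\kappa_2d^2$ bits.

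Choose such a $d$ with $\kappa_2d^2>S$ and $d=O(\nu)$. For small enough $\kappa$, we have $d\le K-1$. Embed the equations in the first $d$ coordinates of $\mathbb R^p$, repeat each of them $\ell=\lfloor(K-1)/d\rfloor$ times, and append zero datapoints up to length $K$. The resulting stream is normalized.

A learner with $S$ bits for this stream gives an algorithm with $S$ bits for the original system, by keeping the first $d$ coordinates of its output. Hence $L_K(w_K)>\kappa_1\ell$ with probability at least $1/2$. The expected error on some normalized stream is therefore at least a universal constant times $K/\nu$. Decreasing $\kappa$ if necessary completes the proof. ∎

## G Proof of Corollary 5.1

Apply Theorem 4.3 with $j=0$ to the linear stream (6). Since $\operatorname{tr}H_{i-1}\le i\gamma^2$, the linearized residuals at $w_i$ have root mean square at most $\gamma R/(2\sqrt{m+1})$.

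For $k\le i$, the vector $w_i^*$ satisfies the first $k$ equations. As in Appendix D, it is feasible in the fitting step at time $k$, so $w_k$ is its orthogonal projection onto a subspace. Thus $w_0,\dots,w_i$ all lie on the sphere with diameter $[0,w_i^*]$, and $\|w_i-w_{k-1}\|\le R$.

By Taylor's theorem, each true residual differs from its linearization by at most $\beta R^2/2$. The triangle inequality gives the claim. ∎
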